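\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\slm}{\mathfrak{sl}_m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\allowdisplaybreaks

\begin{document}

\title{Minimisation of frequency truncated system norms:\\ when is there a formula for the optimum?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Designing a causal filter or controller with different quadratic costs on different frequency bands requires minimisation of a sum of frequency truncated norms. This paper decides when the minimiser can be written down. The data are rational without poles on the unit circle, and each weight is nonsingular on its own closed band. A closed form is a finite expression built from meromorphic functions, roots of polynomials, derivatives, primitives and causal projections. The minimiser has a closed form for every target if and only if the quotients of the weights commute. This is always so when there are only two different weights. In the commuting case, the spectral factor is also obtained exactly from a finite-dimensional state-space differential equation. For non-commuting quotients that satisfy a Lie algebra rank condition, which is automatic for two inputs, the paper further decides when special functions defined by differential equations suffice to express the spectral factor. The same method shows that the Kolmogorov--Szeg\H{o} formula has no matrix analogue of either kind, even for real-analytic $2\times2$ densities.
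\end{abstract}

\section{Introduction}

For a discrete-time system with transfer function $G$, the frequency truncated norm is given by
\[
\|G\|^2_{[\theta_1,\theta_2]}:=\frac1{2\pi}\tr\int_{\theta_1}^{\theta_2}G^\sim(\e^{\rj\theta})G(\e^{\rj\theta})\,d\theta,
\qquad G^\sim(z):=G(1/\bar z)^*.
\]
Shekhawat \cite{shek}, following the continuous-time result \cite{ms}, expressed this quantity by a matrix logarithm. In design, a norm is evaluated in order to be minimised. On the full band the minimisation is solved by Riccati equations. This paper asks what takes their place when the norms are truncated.

Let $N\ge2$ and $\theta_0<\dots<\theta_N=\theta_0+2\pi$. The points $z_k:=\e^{\rj\theta_k}$ divide the unit circle $\T$ into open arcs, or bands, $\Omega_k$ from $z_{k-1}$ to $z_k$. The problem is to minimise
\begin{equation}\label{cost}
J(X):=\sum_{k=1}^N\|F_k-G_kX\|^2_{[\theta_{k-1},\theta_k]}
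\end{equation}
over the space $H^2$ of causal systems $X=\sum_{i\ge0}X_iz^{-i}$ with square summable $X_i\in\C^m$. We call $m$ the number of inputs, the columns $F_k$ the target, and $\Phi_k:=G_k^\sim G_k$ the weights. Matrix targets are treated column by column. The following is assumed throughout:
\begin{quote}
$F_k$ and $G_k$ are rational and have no poles on $\T$, and $G_k$ has full column rank on the closure of $\Omega_k$.
\end{quote}
For example, the target $F_k=zG_k$ asks for the best monic noise shaping or prediction error filter $I-z^{-1}X$. Regular LQG control with band-dependent performance outputs also takes the form \eqref{cost}, after Youla parametrisation and an inner-outer factorisation of the noise channel \cite{zdg}.

Put $b_k:=G_k^\sim F_k$, and let $\Phi$ and $b$ be the functions on $\T$ that equal $\Phi_k$ and $b_k$ on $\Omega_k$. Since $\Phi$ and $\Phi^{-1}$ are bounded, there is a spectral factor
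\[
\Phi=W^\sim W,\qquad W,\ W^{-1}\text{ bounded and analytic in }|z|>1.
\]
It is unique up to a constant unitary factor on the left \cite{wm}. If $\mathcal P$ is the orthogonal (causal) projection onto $H^2$, the unique minimiser is
\begin{equation}\label{wiener}
X=W^{-1}\mathcal P(W^{-\sim}b).
\end{equation}
For $m=1$, the Kolmogorov--Szeg\H{o} formula
\begin{equation}\label{szego}
W(z)=\exp\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{z+\e^{\rj\theta}}{z-\e^{\rj\theta}}\log\Phi(\e^{\rj\theta})\,d\theta\Big)
\end{equation}
completes the solution. For matrices, no general counterpart of \eqref{szego} has been found since the work of Wiener and Masani \cite{wm}; see the survey \cite{kamr}. To decide whether one exists, we must say what a formula is.

Call a holomorphic germ \emph{tame} if it continues analytically along every path that avoids some countable set. Consider the following operations on germs in the variable $z$.
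\begin{enumerate}
\item[(O1)] Analytic continuation along a path.
\item[(O2)] Substitution of $f_1,\dots,f_r$ into a quotient of entire functions on $\C^r$, provided the denominator does not become identically zero.
\item[(O3)] Taking a derivative, a primitive, or a root of a nonzero polynomial whose coefficients have already been constructed.
\item[(O4)] Taking a Cauchy integral $\int_\gamma f(\zeta)(\zeta-z)^{-1}d\zeta$, where $\gamma$ is an open arc of $\T$ with distinct ends and $f$ is analytic and integrable along $\gamma$.
\item[(O5)] Taking a tame solution of a nontrivial algebraic differential equation of any order $\ge0$, whose coefficients are polynomials in earlier germs and their derivatives.
\end{enumerate}

\begin{definition}\label{def}
A germ has a \emph{closed form} if it is obtained from rational functions by finitely many operations (O1)--(O4). It has a \emph{special function form} if it is obtained from rational functions by finitely many operations (O1), (O4) and (O5). A matrix has such a form if all its entries do.
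\end{definition}

Both classes are closed under arithmetic, (O3), eigenvalue decompositions, and matrix logarithms and exponentials. By (O4) they allow causal projections and the formula \eqref{szego}, nested to any depth. All complex constants are allowed, so solutions of Riccati equations or of transcendental equations come for free. The first class admits, for instance, the gamma function and theta functions. The second admits hypergeometric functions and Painlev\'e transcendents. Infinite series, limits and general integrals with a parameter are not admitted as operations. Hence our negative results do not concern iterative methods such as \cite{wm,jle}.

The answer depends on the quotients
\[
T_k:=\Phi_1^{-1}\Phi_k,\qquad k=1,\dots,N,
\]
and on the group $\Gamma$ of rational matrices that they generate. The results are as follows.
\begin{itemize}
\item The minimiser has a closed form for every target if and only if the $T_k$ commute (Theorem~\ref{thm:main}). A problem with one in-band weight and one out-of-band weight is therefore always solvable, for any number of inputs and bands. Three weights and two inputs already suffice for failure.
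\item If the $T_k$ commute, $W$ is computed exactly by a differential equation for state-space matrices of fixed size (Theorem~\ref{thm:ode}). Its right-hand side consists of truncated integrals of the type evaluated in \cite{shek}.
\item If the $T_k$ have no common eigenvector at some frequency, a minimiser has a closed form only when it is rational and is optimal for each of the $N$ full-band problems (Theorem~\ref{thm:each}).
\item Under a Lie algebra rank condition, $W$ has a special function form if and only if the eigenvalue ratios of all elements of $\Gamma$ are independent of frequency (Theorem~\ref{thm:special}). For two inputs the condition follows from non-commutativity, so the classification of $W$ is complete.
\item There is an elementary, real-analytic, positive $2\times2$ density whose spectral factor has neither form (Corollary~\ref{cor:szego}).
\end{itemize}

In control, band-dependent costs are usually approximated by rational filters \cite{gupta} or minimised numerically \cite{peter}. Scalar two-band problems are solved exactly in \cite{abl}. The factorisation of commutative matrix functions through a scalar problem on a Riemann surface is classical in diffraction theory \cite{moiseev,as}, and Theorem~\ref{thm:quad} is a version of that method. Commutation of the matrices produced by analytic continuation is used in \cite{sd} as a test for commutative factorisation. The link between factorisation and isospectral flows, which underlies Theorem~\ref{thm:ode}, comes from integrable systems \cite{rs,dlt}. Piecewise constant matrices are known to lead to Fuchsian equations \cite{es}, to which classical differential Galois theory applies.

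The main new part is the converse for frequency-dependent weights and for formulas that contain causal projections. It adapts Khovanskii's monodromy obstruction \cite{khov}, and ideas of Cassidy \cite{cassidy} and of Hardouin and Singer \cite{hs} on differential transcendence. A non-existence theorem for closed forms in a different control problem is proved by other methods in \cite{wits}.

Section~\ref{sec:comm} treats the commuting case and Section~\ref{sec:gen} the general case. The differential equation is derived in Section~\ref{sec:comp}, and Section~\ref{sec:cont} comments on continuous time. The two obstructions used in Section~\ref{sec:gen} are proved in the appendix.

\emph{Notation:} $\rj:=\sqrt{-1}$ and $W^{-\sim}:=(W^\sim)^{-1}$. The field of rational functions is $\C(z)$. The space of traceless $m\times m$ matrices is $\slm$, and $\Ad T$ is the map $U\mapsto TUT^{-1}$ on it. The \emph{branches} of a germ are its analytic continuations. For a tame germ, loops that avoid a sufficiently large countable set permute the branches at the base point. These permutations form the \emph{monodromy group}. A path can be moved slightly so as to miss any given countable set, without changing the continuation of finitely many germs along it. A group \emph{satisfies a law} if some nontrivial word in free generators equals the identity under all substitutions from the group.

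We often use the following consequence of Morera's theorem. Two functions of Hardy class $H^2$, one on each side of $\T$, continue each other across any open arc on which their boundary values agree almost everywhere. The same holds, away from poles, for combinations of such functions with rational coefficients.

\section{Commuting case}\label{sec:comm}

Suppose that the $T_k$ commute. The rational matrix $\sum_l\Phi_l$ is positive definite on $\T$, so it has a rational spectral factor $W_{\mathrm r}$. Replacing $G_k$ by $G_kW_{\mathrm r}^{-1}$ replaces $W$ by $WW_{\mathrm r}^{-1}$, and $\Phi_k$ by
\begin{equation}\label{normal}
W_{\mathrm r}^{-\sim}\Phi_kW_{\mathrm r}^{-1}=W_{\mathrm r}\Big(\sum_lT_l\Big)^{-1}T_kW_{\mathrm r}^{-1}.
\end{equation}
Hence we may assume that the weights themselves commute. Their values at different frequencies still need not commute, so \eqref{szego} does not apply. What helps is that conjugation by the irrational matrix $W$ keeps the weights rational.

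\begin{lemma}\label{lem:rational}
If a rational matrix $M$ commutes with every $\Phi_k$, then $WMW^{-1}$ is rational and equals $W^{-\sim}MW^\sim$.
\end{lemma}
\begin{proof}
After multiplication by a scalar polynomial, $M$ is a polynomial. On $\T$ we have $W=W^{-\sim}\Phi$, so
\[
WMW^{-1}=W^{-\sim}\Phi M\Phi^{-1}W^\sim=W^{-\sim}MW^\sim.
\]
The left side is analytic in $|z|>1$, is bounded near $\T$, and has polynomial growth. The right side is bounded and analytic in $|z|<1$. Together they form an entire function of polynomial growth.
\end{proof}

Commuting weights are Hermitian on $\T$, and so they are simultaneously diagonalisable over the field of algebraic functions. Write
\[
\Phi_k=\sum_i\lambda_{ki}\Pi_i,
\]
where the $\Pi_i$ are the projections onto the joint eigenspaces. Also define
\[
\ell_k(z):=\frac1{2\pi\rj}\int_{\Omega_k}\frac{d\zeta}{z-\zeta}=\frac1{2\pi\rj}\log\frac{z-z_{k-1}}{z-z_k}.
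\]
The outer boundary value of $\ell_k$ exceeds the inner one by $1$ on $\Omega_k$. On the other bands the two values agree.

\begin{theorem}\label{thm:quad}
Assume that the $\Phi_k$ commute. Then there are an invertible rational matrix $R$ and algebraic functions $a_i$ such that, with suitable constants of integration,
\begin{equation}\label{quad}
W=R\sum_i\exp\bigg(\int\Big(a_i+\sum_{k=1}^N\ell_k\frac{\lambda_{ki}'}{\lambda_{ki}}\Big)dz\bigg)\Pi_i .
\end{equation}
In particular, $W$ has both a closed form and a special function form.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the algebra of rational matrices that commute with all $\Phi_k$. By Lemma~\ref{lem:rational}, the linear equations
\[
RM=(WMW^{-1})R,\qquad M\in\mathcal B,
\]
for the unknown $R$ have rational coefficients. They have the invertible solution $W$ over a larger field. The determinant is therefore a nonzero polynomial on their solution space, and there is an invertible rational solution $R$.

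Now $R^{-1}W$ commutes with $\mathcal B$. By linearity it commutes with every algebraic matrix that commutes with all $\Phi_k$. These include all matrices $\Pi_iM\Pi_i$ with $M$ constant. Hence $R^{-1}W=\sum_ie_i\Pi_i$ with nonzero scalar germs $e_i$. It remains to show that
\begin{equation}\label{adef}
a_i:=\frac{e_i'}{e_i}-\sum_k\ell_k\frac{\lambda_{ki}'}{\lambda_{ki}}
\end{equation}
is algebraic.

Fix $i$ and drop it from the notation. Let $\mathcal S$ be the compact connected Riemann surface of $\Pi$. The functions $\lambda_k=\tr(\Phi_k\Pi)/\tr\Pi$ are meromorphic on it. Extend $e$ to $\mathcal S$ by
\[
e:=\frac{\tr(R^{-1}W\Pi)}{\tr\Pi}\quad\text{over }|z|>1,\qquad
e:=\frac{\tr(R^{-1}W^{-\sim}\Pi)}{\tr\Pi}\quad\text{over }|z|<1.
\]
Since $W=W^{-\sim}\Phi_k$ on $\Omega_k$, the outer function continues across the preimage of $\Omega_k$ as $\lambda_k$ times the inner one. By connectedness, $e$ vanishes identically on no piece. The jumps of $e'/e$ and of the sum in \eqref{adef} cancel. So $a$ is meromorphic on $\mathcal S$, except possibly over the band edges.

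Consider a point over the common edge $z_k$ of $\Omega_k$ and $\Omega_{k+1}$, with indices taken cyclically. There $\lambda_k$ and $\lambda_{k+1}$ are finite and nonzero, so they have holomorphic logarithms nearby. The function
\[
u:=e\,\exp(-\ell_k\log\lambda_k-\ell_{k+1}\log\lambda_{k+1})
\]
has no jumps and is holomorphic in a punctured neighbourhood. The matrices $W^{\pm1}$ are bounded, and the exponent grows at most logarithmically. Hence $u$ grows at most like a power, and is meromorphic at the point. Finally,
\[
a=\frac{u'}u+\ell_k'\log\lambda_k+\ell_{k+1}'\log\lambda_{k+1}-\sum_{l\ne k,k+1}\ell_l\frac{\lambda_l'}{\lambda_l}
\]
is meromorphic there too, because $\ell_k'$ and $\ell_{k+1}'$ are rational. Thus $a$ is meromorphic on all of $\mathcal S$, and so it is algebraic.
\end{proof}

Theorem~\ref{thm:quad} gives the structure of $W$. Section~\ref{sec:comp} shows how to compute $W$ without first finding $R$ and the $a_i$.

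\section{General case}\label{sec:gen}

For general weights we follow the solution into the unit disc through one band and out again through another. It returns changed by a rational transformation. A formula restricts the group of such transformations.

Define affine maps $\alpha_k(x):=\Phi_kx-b_k$, and let $\hat\Gamma$ be the group generated by all $\alpha_k^{-1}\alpha_l$. The linear parts of its elements form $\Gamma$.

\begin{lemma}\label{lem:branch}
The minimiser $X$ and the matrix $W^{-1}$ continue along all paths that avoid a finite set. The branches of $W^{-1}$ are $TW^{-1}$ with $T\in\Gamma$, and its monodromy group is isomorphic to $\Gamma$. The group $\Delta:=\{h\in\hat\Gamma:hX=X\}$ is normal in $\hat\Gamma$, and the monodromy group of $X$ is isomorphic to $\hat\Gamma/\Delta$.
\end{lemma}
\begin{proof}
Exclude the band edges and the poles of all $\Phi_k^{\pm1}$ and $b_k$. The function $W^{-1}$ continues inwards through $\Omega_k$ as $\Phi_k^{-1}W^\sim$. In turn, $W^\sim$ continues outwards through $\Omega_l$ as $\Phi_lW^{-1}$. The round trip turns $W^{-1}$ into $\Phi_k^{-1}\Phi_lW^{-1}$, and a branch $TW^{-1}$ into $T\Phi_k^{-1}\Phi_lW^{-1}$. So loops act by right multiplication on $\Gamma$, and the claims on $W^{-1}$ follow.

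Optimality means that $Y:=\Phi X-b$ is orthogonal to $H^2$. Thus $Y$ is of Hardy class in $|z|<1$, and $Y=\alpha_kX$ on $\Omega_k$. As before, the round trip turns $hX$ into $h\alpha_k^{-1}\alpha_lX$. The branches are therefore $hX$ with $h\in\hat\Gamma$. Continue an identity $\delta X=X$ along a loop that turns $X$ into $hX$. This gives $\delta hX=hX$, so $\Delta$ is normal. Loops now act by right multiplication on $\hat\Gamma/\Delta$.
\end{proof}

By Theorem~\ref{thm:law}, the monodromy group of a closed form satisfies a law. We combine this with a standard fact:
\begin{quote}
(T) A subgroup of $GL_d(\C)$ that satisfies a law has a subgroup of finite index which is triangular in some basis.
\end{quote}
Indeed, such a group has no free subgroup of rank two. It is then virtually solvable by the Tits alternative \cite{tits}, and the Lie--Kolchin theorem applies to the identity component of its Zariski closure. Positivity of the weights improves triangularity to commutativity.

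\begin{lemma}\label{lem:pos}
Let $V\subset\C(z)^m$ be a nonzero $\Gamma$-invariant subspace, and suppose that the restriction of $\Gamma$ to $V$ satisfies a law. Then the $T_k$ commute on $V$. Moreover, the $T_k(z)$ have a common eigenvector at every $z\in\T$ where all weights are invertible.
\end{lemma}
\begin{proof}
For all but finitely many $z\in\T$, the weights are positive definite and a fixed basis of $V$ evaluates to a basis of an invariant subspace $V(z)\subset\C^m$. Each $T_k(z)$ is self-adjoint and positive for the inner product defined by $\Phi_1(z)$.

The restrictions of the $T_k(z)$ to $V(z)$ generate a group that satisfies a law. By (T), there is an $n\ge1$ such that their $n$th powers are simultaneously triangular. By the Gram--Schmidt process the basis can be taken orthonormal. The powers are self-adjoint, so they are diagonal, and so are their positive $n$th roots. This proves both claims outside a finite subset of $\T$. Both then follow by continuity.
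\end{proof}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The matrices $T_1,\dots,T_N$ commute.
\item[(b)] The spectral factor $W$ has a closed form.
\item[(c)] The minimiser of \eqref{cost} has a closed form for every target.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{normal} and Theorem~\ref{thm:quad}, (a) implies (b). Conversely, if (b) holds then $W^{-1}$ has a closed form. By Theorem~\ref{thm:law} and Lemma~\ref{lem:branch}, $\Gamma$ satisfies a law. Lemma~\ref{lem:pos} with $V=\C(z)^m$ gives (a).

Assume (b) again. On $\Omega_k$ we have $W^{-\sim}b=W\Phi_k^{-1}b_k$, which is bounded and analytic and has a closed form. Hence \eqref{wiener} becomes the closed form
\[
X(z)=W(z)^{-1}\sum_k\frac z{2\pi\rj}\int_{\Omega_k}\frac{(W\Phi_k^{-1}b_k)(\zeta)}{\zeta\,(z-\zeta)}\,d\zeta,\qquad|z|>1.
\]
This is (c). Finally, for the columns of the target $F_k=zG_k$, equation \eqref{wiener} gives $X=z\,(I-W^{-1}W(\infty))$. So (c) implies (b).
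\end{proof}

For non-commuting quotients, one might still hope that particular targets are solvable. If there is no common eigenvector, this can happen only when the bands do not compete with each other. For $m=2$, the hypothesis of the next theorem just says that the $T_k$ do not commute.

\begin{theorem}\label{thm:each}
Assume that, at some $z\in\T$ where all weights are invertible, the $T_k(z)$ have no common eigenvector. If the minimiser $X$ for a given target has a closed form, then $X$ is rational and minimises each full-band norm $\|F_k-G_kX\|_{[-\pi,\pi]}$ over $H^2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:law} and Lemma~\ref{lem:branch}, $\hat\Gamma/\Delta$ satisfies a law. Let $V\subset\C(z)^m$ consist of the vectors fixed by the linear parts of all elements of $\Delta$. Since $\Delta$ is normal, $V$ is $\Gamma$-invariant. The restriction of $\Gamma$ to $V$ is a quotient of $\hat\Gamma/\Delta$, so Lemma~\ref{lem:pos} gives $V=0$.

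Hence the linear system $\delta x=x$, $\delta\in\Delta$, has at most one solution over any field containing $\C(z)$. Its coefficients are rational and $X$ solves it. Therefore $X$ is rational. The identity $\Phi_kX-b_k=Y$ now extends from $\Omega_k$ to all of $\T$. As $Y$ is orthogonal to $H^2$, this is the optimality condition of the $k$th full-band problem.
\end{proof}

Next we ask whether special functions can succeed where closed forms fail. For $m\ge2$, we use the following \emph{rank condition}:
\begin{quote}
At some $z\in\T$ where all weights are invertible, the matrices $I,\log T_2(z),\dots,\log T_N(z)$ generate the complex Lie algebra of all $m\times m$ matrices.
\end{quote}
For $m=2$ it holds whenever the $T_k$ do not commute, because two non-commuting traceless Hermitian matrices and their commutator span $\mathfrak{sl}_2$. For any $m$ it is generic as soon as there are three weights. It is enough that the differences $\mu_i-\mu_l$ ($i\ne l$) of the eigenvalues of $\log T_2(z)$ are all distinct, and that $\log T_3(z)$ has no zero entry in the corresponding eigenbasis.

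\begin{theorem}\label{thm:special}
Assume $m\ge2$ and the rank condition.
\begin{enumerate}
\item[(a)] If, for every $T\in\Gamma$, the ratios of the eigenvalues of $T(z)$ do not depend on $z$, then $W$ has a special function form.
\item[(b)] Otherwise $W$ has no special function form. Neither has any nonconstant rational function of the ratios of its entries.
\end{enumerate}
\end{theorem}
\begin{proof}
The rank condition persists on a small open arc $\gamma$. We choose $\gamma$ inside a band, with all weights invertible on it. If a diagonalisable matrix has positive eigenvalues, then the Zariski closure of its integer powers contains all its real powers. Hence $\Gamma(z):=\{T(z):T\in\Gamma\}$ is Zariski dense in $PGL_m(\C)$ for $z\in\gamma$. Part (b) now follows from Lemma~\ref{lem:branch} and Theorem~\ref{thm:trans} with $Z=W^{-1}$, since the ratios of the entries of $W$ and of $W^{-1}$ generate the same field.

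In case (a), $\tr\Ad T$ is constant for every $T\in\Gamma$. By density and Burnside's theorem, there are $T^{(i)}\in\Gamma$ such that the $\Ad T^{(i)}$ form a basis, over $\C(z)$, of the linear maps on $\slm$. The coordinates $c_i$ of any $\Ad T$ satisfy the nonsingular system
\[
\sum_ic_i\tr\Ad(T^{(i)}T^{(l)})=\tr\Ad(TT^{(l)}),
\]
so they are constants. Thus the branches $\Ad T\,\Ad W^{-1}$ of $\Ad W^{-1}$ span a finite-dimensional space over $\C$.

These branches have finitely many singular points. They grow at most like a power in sectors at these points, because $W^{\pm1}$ is bounded. By Riemann's classical theorem \cite[\S19]{iy}, a function with these properties satisfies a linear differential equation with rational coefficients. So $\Ad W^{-1}$ has a special function form. So has $\det W$, which is a spectral factor of $\det\Phi$ and is given by \eqref{szego}. The matrix $W$ is algebraic over these two.
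\end{proof}

The obstruction reaches the optimal value as well. Take a vector $v$, a real number $p>1$, and the target $F_k=G_kv\,z/(z-p)$, which has an unstable pole at $p$. Denote the minimum of \eqref{cost} by $J_{\min}(p)$.

\begin{corollary}\label{cor:value}
In case (b) of Theorem~\ref{thm:special}, assume that $\Phi(\e^{-\rj\theta})=\overline{\Phi(\e^{\rj\theta})}$ and that $v$ is real and nonzero. Then the function $p\mapsto J_{\min}(p)$ has no special function form.
\end{corollary}
\begin{proof}
The function $(W-W(p))v\,z/(z-p)$ lies in $H^2$, while $W(p)v\,z/(z-p)$ is orthogonal to $H^2$. By the symmetry of $\Phi$, we can choose $W$ with real coefficients. Therefore
\[
J_{\min}(p)=\frac{v^TW(p)^TW(p)v}{p^2-1}.
\]
If this had a special function form, so would $(v^TW^TWv)^m/(\det W)^2$. That is a nonconstant rational function of the ratios of the entries of $W$.
\end{proof}

As an example, put the weights
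\[
I,\qquad\begin{bmatrix}1+g^\sim g&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}2&1\\1&2\end{bmatrix}
\]
on the low, middle and high frequencies. If $g=0$, then $W$ has a closed form. If $g$ is a nonzero constant, then $W$ has a special function form but no closed form. If $g(z)=1/(z-\frac12)$, then $W$ has neither.

The discontinuities of $\Phi$ are not the cause of the obstruction. The next result follows from the same two theorems of the appendix. It rules out a matrix version of \eqref{szego}, in either sense of Definition~\ref{def}, even for analytic densities.

\begin{corollary}\label{cor:szego}
Let $f(z):=(1+z)\log(1-z/2)$. The density
\[
\begin{bmatrix}1&f\\ \bar f&1+|f|^2\end{bmatrix}
\]
is real-analytic and positive definite on $\T$. Its spectral factor has neither a closed form nor a special function form.
\end{corollary}
\begin{proof}
The density equals $U^\sim U$ with $U:=\left[\begin{smallmatrix}1&f\\0&1\end{smallmatrix}\right]$. Let $W$ be its spectral factor, and put $Z:=UW^{-1}$. If $W$ has either form, so has $Z$. On $\T$ we have $Z=U^{-\sim}W^\sim$, so $Z$ continues along all paths in $\C\setminus\{0,\frac12,2\}$. Its branches are $\Gamma_0Z$, where $\Gamma_0$ is generated by
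\[
\begin{bmatrix}1&2\pi\rj(1+z)\\0&1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1&0\\-2\pi\rj(1+z^{-1})&1\end{bmatrix}.
\]
For $z\in\T\setminus\{-1\}$, the Zariski closure of $\Gamma_0(z)$ contains both triangular unipotent groups, so it is $SL_2(\C)$. By (T), $\Gamma_0$ satisfies no law, and Theorem~\ref{thm:law} excludes a closed form. The product of the two generators has determinant $1$ and the nonconstant trace $2+4\pi^2(1+z)(1+z^{-1})$. So Theorem~\ref{thm:trans} excludes a special function form.
\end{proof}

\section{Computation}\label{sec:comp}

We return to the commuting case, normalised as in \eqref{normal}. The idea is to switch the weights on gradually and to follow the rational matrices of Lemma~\ref{lem:rational}. Their poles do not move, so the state dimension stays fixed. Write
\[
\Phi_k-I=\Psi_k+\Psi_k^\sim,\qquad\Psi_k(z)=\tfrac12D_k+C_k(zI-A_k)^{-1}B_k,
\]
with $A_k$ Schur and $D_k$ Hermitian. Keep $A_k$ fixed, and let $B_k,C_k,D_k$ vary with $s\in[0,1]$, starting from these values. In terms of the varying matrices, define
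\[
L_k:=\Psi_k+\Psi_k^\sim,\qquad H:=(I+sL_k)^{-1}L_k\quad\text{on }\Omega_k.
\]
Also put $\Theta_k(z):=(zI+A_k)(zI-A_k)^{-1}$. Below, a dot denotes $d/ds$, and the integrands are evaluated at $\e^{\rj\theta}$.

\begin{theorem}\label{thm:ode}
Assume that the $\Phi_k$ commute. Then the initial value problem
\begin{equation}\label{flow}
\begin{aligned}
\dot B_k&=\frac1{4\pi}\int_{-\pi}^{\pi}\Theta_kB_kH\,d\theta,\\
\dot C_k&=-\frac1{4\pi}\int_{-\pi}^{\pi}HC_k\Theta_k\,d\theta,\\
\dot D_k&=\frac1{2\pi}\int_{-\pi}^{\pi}(\Psi_kH-H\Psi_k)\,d\theta
\end{aligned}
\end{equation}
has a unique solution on $[0,1]$. For $|z|>1$, including $z=\infty$, let $W_s(z)$ solve
\begin{equation}\label{flowW}
\dot W_s(z)=\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{z+\e^{\rj\theta}}{z-\e^{\rj\theta}}\,H\,d\theta\Big)W_s(z),\qquad W_0(z)=I.
\end{equation}
Then $W_1$ is a spectral factor of $\Phi$.
\end{theorem}
\begin{proof}
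We construct spectral factors $W_s$ of $\Phi^{(s)}:=I+s(\Phi-I)$ and show that they give a solution.

Let $Q_s\in I+z^{-1}H^2$ be the matrix for which $\Phi^{(s)}Q_s$ is orthogonal to $z^{-1}H^2$. This is a linear equation whose operator is boundedly invertible and affine in $s$. So $Q_s$ is smooth in $s$ with values in $L^2$. Every spectral factor $W_s$ satisfies
\[
Q_s=W_s^{-1}W_s(\infty),\qquad
W_s(\infty)^*W_s(\infty)=\Sigma_s:=\frac1{2\pi}\int_{-\pi}^{\pi} Q_s^*\Phi^{(s)}Q_s\,d\theta .
\]
Define $E_s$ by $\dot E=\frac12E\Sigma^{-1}\dot\Sigma$ and $E_0=I$. Then $E^*E=\Sigma$, because both sides solve the same linear initial value problem. Moreover, $\dot EE^{-1}=\frac12E^{-*}\dot\Sigma E^{-1}$ is Hermitian. Choose $W_s$ with $W_s(\infty)=E_s$. Both $W_s^{-1}=Q_sE_s^{-1}$ and $W_s=W_s^{-\sim}\Phi^{(s)}$ are then smooth in $L^2$ and uniformly bounded. Their products can be differentiated in $L^1$.

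Fix $k$, and put $M:=\Phi_k-I$. By Lemma~\ref{lem:rational},
\[
L_k:=W_sMW_s^{-1}=W_s^{-\sim}MW_s^\sim,
\]
so this matrix is Hermitian on $\T$. Expand $W_s^\sim=\sum_{i\ge0}U_iz^i$ and $W_s^{-\sim}=\sum_{i\ge0}V_iz^i$, and define
\[
B_k(s):=\sum_{i\ge0}A_k^iB_k(0)U_i,\qquad C_k(s):=\sum_{i\ge0}V_iC_k(0)A_k^i.
\]
For $r\ge1$, the coefficient of $z^{-r}$ in $L_k$ is
\[
\sum_{i,l\ge0}V_iC_k(0)A_k^{r-1+i+l}B_k(0)U_l=C_k(s)A_k^{r-1}B_k(s).
\]
If $D_k(s)$ is the mean of $L_k$, we thus have $L_k=\Psi_k+\Psi_k^\sim$, in agreement with the earlier notation.

The function $\Lambda:=\dot W_sW_s^{-1}$ lies in $H^2$, and $\Lambda(\infty)$ is Hermitian. Differentiating $W_s^\sim W_s=\Phi^{(s)}$ gives
\[
\Lambda+\Lambda^\sim=W_s^{-\sim}(\Phi-I)W_s^{-1}=W_s(\Phi^{(s)})^{-1}(\Phi-I)W_s^{-1}=H.
\]
If $H=\sum_rH_rz^r$, it follows that
\[
\Lambda=\tfrac12H_0+\sum_{r\ge1}H_{-r}z^{-r},\qquad\Lambda^\sim=\tfrac12H_0+\sum_{r\ge1}H_rz^r.
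\]
The first identity is \eqref{flowW}. Next, the derivatives of $W_s^\sim$, $W_s^{-\sim}$ and $L_k$ are $W_s^\sim\Lambda^\sim$, $-\Lambda^\sim W_s^{-\sim}$ and $[L_k,\Lambda^\sim]$ respectively. Comparing coefficients gives
\begin{gather*}
\dot B_k=\tfrac12B_kH_0+\sum_{r\ge1}A_k^rB_kH_r,\qquad
\dot C_k=-\tfrac12H_0C_k-\sum_{r\ge1}H_rC_kA_k^r,\\
\dot D_k=\tfrac12[D_k,H_0]+\sum_{r\ge1}[C_kA_k^{r-1}B_k,H_r].
\end{gather*}
Since $\Theta_k=I+2\sum_{r\ge1}A_k^rz^{-r}$, these are the equations \eqref{flow}.

Along this solution, $I+sL_k$ is similar to $I+s(\Phi_k-I)$ almost everywhere on $\T$. The two rational matrices thus have the same determinant, and $I+sL_k$ is invertible on the closure of $\Omega_k$. The right side of \eqref{flow} is smooth wherever this holds for all $k$. Uniqueness follows.
\end{proof}

Each integral in \eqref{flow} and \eqref{flowW} is a sum, over the bands, of integrals of rational matrices without poles on the closed band. These are descriptor integrals of the type that \cite{shek} expresses by matrix logarithms. No rational approximation of the ideal band filters is involved. For $m=1$ the $L_k$ do not change with $s$, and \eqref{flowW} reduces to \eqref{szego}. For the noise shaping problem the minimum is $\tr W(\infty)^*W(\infty)$, so \eqref{flowW} is needed only at $z=\infty$.

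\section{A short note on continuous-time systems}\label{sec:cont}

Let the bands be intervals of the extended imaginary axis. Assume that each weight is rational, bounded and positive semidefinite on that axis. Assume also that it is invertible on its own closed band, including infinity if the band contains it. A bilinear change of variable then produces the setting of this paper. It preserves spectral factors and the conditions on the $T_k$. It turns Cauchy integrals along the axis into Cauchy integrals along $\T$, up to rational factors. Hence the statements about $W$ in Theorems~\ref{thm:quad}, \ref{thm:main}, \ref{thm:special} and~\ref{thm:ode} carry over.

\section{Conclusions}

Evaluating a frequency truncated norm takes a matrix logarithm, whereas minimising a sum of such norms has a general closed-form solution exactly when the quotients of the weights commute. This includes every nonsingular rational problem with two weights, and an exact state-space method was given for it. With three weights and two inputs, the optimum can lie beyond both closed forms and special function forms. For three or more inputs, the existence of a special function form has not been decided here when the quotients do not commute and the rank condition fails.

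\appendix
\section{Appendix}

This appendix proves the two obstructions used in Section~\ref{sec:gen}. The first follows the method of \cite{khov}, with Cauchy integrals added.

Satisfying a law passes to subgroups and quotients. It also passes to extensions. Indeed, if a normal subgroup satisfies the law $u$ and the quotient satisfies $v$, then the group satisfies $u(v(\mathbf x_1),v(\mathbf x_2),\dots)$, where the $\mathbf x_i$ are disjoint lists of variables.

\begin{theorem}\label{thm:law}
Operations (O1)--(O4) take tame germs to tame germs. In (O4), any two branches of the integral differ by an integer combination of branches of $2\pi\rj f$. If a matrix has a closed form, then its monodromy group, for loops avoiding a suitable countable set, satisfies a law.
\end{theorem}
\begin{proof}
Tameness is clear for (O1), derivatives and primitives. The Riemann surface of a finite tuple of germs has a countable base, by the Poincar\'e--Volterra theorem. A nonzero meromorphic function on it therefore has countably many zeros and poles. In (O2) we exclude the projections of the zeros of the denominator. For a root, we pass to its monic minimal polynomial over the field generated by the given coefficients. We then exclude the poles of its coefficients and the zeros of its discriminant.

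In (O4), the integral $g$ is single-valued off the closure of $\gamma$. Near a point of $\gamma$, deformation of the contour extends $g$ from either side to a disc, and the two extensions differ by $\pm2\pi\rj f$. Take a path that avoids the ends of $\gamma$ and the exceptional set of $f$. Cover it by a finite chain of discs, each of this kind or disjoint from the closure of $\gamma$. On passing to the next disc, the continuation acquires at most an integer multiple of a branch of $2\pi\rj f$. That branch continues along the rest of the path. This proves the first two claims.

Now let $f_1,\dots,f_n$ be the germs that occur in the construction of the entries, in their order. Choose one countable set $S$ that serves for all of them. Let $\Lp$ be the fundamental group of $\C\setminus S$. Let $\Lp_i$ be the normal subgroup that fixes every branch of $f_1,\dots,f_i$ at the base point, with $\Lp_0=\Lp$. There are three cases.
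\begin{itemize}
\item If $f_i$ is rational, or arises from (O1), (O2) or differentiation, then $\Lp_i=\Lp_{i-1}$.
\item If $f_i$ is a primitive or a Cauchy integral, then each $\sigma\in\Lp_{i-1}$ adds to each branch of $f_i$ a germ that is fixed by $\Lp_{i-1}$. Hence $\Lp_{i-1}/\Lp_i$ is abelian.
\item If $f_i$ is a root of a polynomial of degree $d$, then $\Lp_{i-1}$ permutes the roots of each branch of that polynomial. Hence $\Lp_{i-1}/\Lp_i$ satisfies the law $x^{d!}=1$.
\end{itemize}
Thus $\Lp/\Lp_n$ satisfies a law. The monodromy group of the matrix is a quotient of it.
\end{proof}

Hypergeometric functions can have free monodromy groups, so (O5) calls for a finer argument. It uses the dependence of $\Gamma$ on $z$. For the rest of the appendix, $m\ge2$ and $\Gamma$ is any finitely generated subgroup of $GL_m(\C(z))$ with the following two properties.
\begin{enumerate}
\item[(A1)] On some open arc $\gamma\subset\T$, the generators are holomorphic and invertible, and $\Gamma(z)$ is Zariski dense in $PGL_m(\C)$ for every $z\in\gamma$.
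\item[(A2)] Some element of $\Gamma$ has a nonconstant ratio of eigenvalues.
\end{enumerate}
Let $\mathcal O_r:=\C[\epsilon]/(\epsilon^r)$ and $\mathbf P_r:=GL_m(\mathcal O_r)/\mathcal O_r^\times$. This is a connected complex affine algebraic group. Its Lie algebra $\slm\otimes\mathcal O_r$ is spanned by commutators. For an invertible matrix function $Z$, let $j_rZ$ be the class of $\sum_{i<r}Z^{(i)}\epsilon^i/i!$ in $\mathbf P_r$. Then $j_r(TZ)=j_rT\,j_rZ$. The next lemma is a finite-order version of a density theorem of Cassidy \cite{cassidy}.

\begin{lemma}\label{lem:dense}
Assume (A1) and (A2). For all but finitely many $z\in\gamma$, the set $\{j_rT(z):T\in\Gamma\}$ is Zariski dense in $\mathbf P_r$ for every $r\ge1$.
\end{lemma}
\begin{proof}
By (A2), there is a $T\in\Gamma$ for which some coefficient $c$ of the characteristic polynomial of $\Ad T$ is a nonconstant rational function. Take $z\in\gamma$ with $c'(z)\ne0$, and let $\mathbf H_r$ be the closure in question. By (A1), $\mathbf H_1=\mathbf P_1$.

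The projection $\mathbf H_{r+1}\to\mathbf H_r$ is onto. Its kernel is $\{I+\epsilon^rU:U\in\mathfrak a_r\}$ for a subspace $\mathfrak a_r\subset\slm$. This subspace is invariant under conjugation by $\mathbf H_1$, so it is $0$ or $\slm$.

If $\mathfrak a_1=0$, then $\mathbf H_2$ is a Levi complement in $\mathbf P_2=\slm\rtimes PGL_m(\C)$. Levi complements are conjugate \cite{mostow}, so $j_2T(z)$ is conjugate to an element that does not depend on $\epsilon$. This gives $c'(z)=0$, a contradiction. Hence $\mathfrak a_1=\slm$. Taking group commutators shows that $[\mathfrak a_1,\mathfrak a_r]\subset\mathfrak a_{r+1}$. By induction, $\mathfrak a_r=\slm$ and $\mathbf H_r=\mathbf P_r$ for all $r$.
\end{proof}

\begin{theorem}\label{thm:trans}
Assume (A1) and (A2). Let $Z$ be an $m\times m$ matrix that is holomorphic and invertible along $\gamma$. Suppose that $Z$ continues along all paths avoiding a finite set, and that its branches are exactly $TZ$ with $T\in\Gamma$. Then no nonconstant rational function of the ratios of the entries of $Z$ has a special function form.
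\end{theorem}
\begin{proof}
Let $f_1,\dots,f_n$ be any construction by (O1), (O4) and (O5). All $f_i$ are tame. Choose a countable set $S$ that serves for them and for $Z$, and a base point $z_0\in\gamma\setminus S$. Let $\mathcal M$ be the field of meromorphic germs at $z_0$ that continue meromorphically along all paths in $\C\setminus S$. Loops act on $\mathcal M$ by field automorphisms $\sigma$ that commute with $d/dz$.

Let $\K_0\supset\C(z)$ be the field fixed by all loops. Let $\K_i$ be generated over $\K_0$ by all branches of $f_1,\dots,f_i$ and their derivatives. Every $\K_i$ is stable under loops.

Put $y_r:=j_rZ$, a point of $\mathbf P_r$ with coordinates in $\mathcal M$. Call $y_r$ \emph{generic} over a field $\K$ if no nonzero regular function on $\mathbf P_r$ with coefficients in $\K$ vanishes at it. Equivalently, the $m^2-1$ ratios of the entries of $Z$ to a fixed nonzero entry, together with their derivatives of order less than $r$, are algebraically independent over $\K$. We show by induction on $i$ that all $y_r$ are generic over $\K_i$. The case $r=1$, $i=n$ then says that no nonconstant rational function of the ratios lies in $\K_n$, which is the assertion.

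\emph{The field $\K_0$.} Suppose that $P(y_r)=0$, where $P\ne0$ has coefficients in $\K_0$. Applying loops gives $P(j_rT\,y_r)=0$ for every $T\in\Gamma$. These identities hold on one disc about $z_0$, because $\Gamma$ is finitely generated. Evaluate them at a point of $\gamma$ in this disc where the coefficients of $P$ are finite, $P$ remains nonzero, and Lemma~\ref{lem:dense} applies. Then a nonzero regular function vanishes on a dense subset of $\mathbf P_r$, which is impossible.

\emph{Operations (O1) and (O5).} A rational germ or operation (O1) does not enlarge the field. In (O5), every branch of $f_i$ satisfies the continued differential equation, whose coefficients lie in $\K_{i-1}$. So $\K_i$ is differentially algebraic over $\K_{i-1}$. A family that is differentially algebraically independent over a differential field remains so over any differentially algebraic extension \cite[Chapter~II]{kolchin}. Hence all $y_r$ remain generic.

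\emph{Operation (O4).} Let $g_0$ be a branch of $f_i$. By Theorem~\ref{thm:law}, $\K_i$ is generated over $\K_{i-1}$ by $g_0$ and its derivatives, and loops change each of these by an element of $\K_{i-1}$. We adjoin them one at a time. It suffices to prove the following claim:
\begin{quote}
Let $\K\supset\K_0$ be stable under loops, and let $y_r$ be generic over $\K$. If $g\in\mathcal M$ and $\sigma g-g\in\K$ for all loops $\sigma$, then $y_r$ is generic over $\K(g)$.
\end{quote}
Suppose not. Comparing transcendence degrees shows that $g$ is transcendental over $\K$ and algebraic over $\K(y_r)$. By genericity, $\K(y_r)$ is the function field of $\mathbf P_r$ over $\K$. Realise $\mathbf P_r$ as a matrix group. Each $\xi$ in its complex Lie algebra defines a derivation $\partial_\xi$ of $\K(y_r)$ that vanishes on $\K$ and satisfies $\partial_\xi y_r=y_r\xi$.

A loop $\sigma$ preserves $\K$ and multiplies $y_r$ on the left by a matrix with entries in $\C(z)$. Hence $\partial_\xi$ commutes with $\sigma$. The derivation extends uniquely to the algebraic extension $\K(y_r,g)$, which is stable under loops. By uniqueness, the extension still commutes with $\sigma$. Therefore
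\[
\sigma(\partial_\xi g)=\partial_\xi(\sigma g)=\partial_\xi g,
\]
so $\partial_\xi g\in\K_0\subset\K$. It follows that $\partial_\eta\partial_\xi g=0$, and hence $\partial_{[\xi,\eta]}g=0$, for all $\xi$ and $\eta$.

The Lie algebra is spanned by commutators, so $\partial_\xi g=0$ for every $\xi$. The $\partial_\xi$ span all derivations of $\K(y_r,g)$ that vanish on $\K$. Thus $g$ is algebraic over $\K$. This contradiction proves the claim and the theorem.
\end{proof}

\end{document}
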